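\documentclass[onecolumn,10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbbm 1}
\newcommand{\opt}{\mathrm{opt}}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\large\bf Pretty good measurement and entanglement recovery at higher R\'enyi orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renes related the pretty good measurement to the optimal one through the R\'enyi divergence of order two, and asked whether other orders correspond to other strategies [arXiv:1707.01114].
For finite-dimensional systems, we construct a measurement and a recovery map for every order $\alpha\geq2$ and extend his bounds to all of them.
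At order $2k+1$ the measurement is a formula with $k$ nested partial traces, and it succeeds with probability at least $P_\opt^{1+1/(2k)}$ in every dimension.
For $k\geq 2$ this is stronger than the bound $2P_\opt^{3/2}/(1+P_\opt^{1/2})$ which Li, Zheng, and Jiang recently obtained for the quadratically weighted measurement.
We also show that the exponent $1+1/(2k)$ is the best possible among formulas built from the joint state by sums, products, functional calculus, and $k$ nested partial traces.
Both results hold for entanglement recovery as well.
\end{abstract}

\section{Introduction}

The best way to distinguish quantum states, or to recover entanglement by a local operation, is the solution of a semidefinite program and is rarely available in closed form.
One therefore works with explicit substitutes and needs to know how much they lose.
Barnum and Knill~\cite{BK} showed that the pretty good measurement~\cite{Belavkin,HW} succeeds with probability at least $P_\opt^2$, where $P_\opt$ is the optimal guessing probability, and Tyson~\cite{Tyson09,Tyson10} proved the same for its quadratically weighted variant.
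Renes~\cite{Renes} extended the Fano-type inequalities of Sason and Verd\'u~\cite{SV} to quantum states.
From the inequality of order two he obtained the tight bound $P_\opt^2+(1-P_\opt)^2/(m-1)$ for the pretty good measurement on $m$ states, along with its analog for recovery.
He left open whether the other finite orders belong to particular strategies, and reported a bound with exponent three for order three and commuting states.

The strongest guarantee of this kind that we know of is due to Li, Zheng, and Jiang~\cite[Theorem 1]{LZJ}.
They weight the states by an arbitrary power $q\geq1$.
Their bound is best at $q=2$, where it reads
\begin{align}
\label{eq:lzj}
P_\text{quad}\geq \frac{2P_\opt^{3/2}}{1+\sqrt{P_\opt}}\,,
\end{align}
and they show that for $q>3$ even the Barnum--Knill bound fails.
One can do better on a given ensemble by running the iteration of Je\v zek, \v Reh\'a\v cek, and Fiur\'a\v sek~\cite{JRF} or that of Reimpell and Werner~\cite{RW}.
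Ru et al.~\cite{Ru} proved that these converge to the optimum from suitable starting points, at a rate which is asymptotic and refers to a fixed problem.

Here we answer the question of Renes for every order $\alpha\geq2$, in finite dimensions.
We give an explicit measurement whose guessing probability $P_\alpha$ bounds the divergence of order $\alpha$ from above, and therefore satisfies
\begin{align}
\label{eq:intro}
P_\alpha^{\,\alpha-1}\geq P_\opt^{\,\alpha}+\frac{(1-P_\opt)^\alpha}{(m-1)^{\alpha-1}}\,.
\end{align}
The case $\alpha=2$ is his bound.
The guarantee on $P_\alpha$ increases with $\alpha$, exceeds \eqref{eq:lzj} for all $P_\opt<1$ once $\alpha\geq5$, and tends to $P_\opt$ uniformly over all ensembles.
For $\alpha\leq 3$ the measurement is a power-weighted one and the exponent is already in \cite{LZJ}, so the contribution lies in the orders above three.

The measurement of order $2k+1$ uses $k$ nested partial traces.
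Our second result is that no formula of this depth, in a sense defined in Section~\ref{sec:depth}, guarantees more than $40k$ times what \eqref{eq:intro} does.
The best exponent at depth $k$ is thus exactly $1+1/(2k)$.
This converse concerns small guessing probabilities and does not determine the best error bound near $P_\opt=1$.
Both results carry over to entanglement recovery.

The construction chooses the weights of a Belavkin square-root measurement~\cite{Belavkin,BM} by a matrix version of Cover's multiplicative update~\cite{Cover}.
That update, and its analysis by the Golden--Thompson inequality and a telescoping sum, come from the work of Lin, Cheng, and Li~\cite{LCL} on tomography; see also Zhao~\cite{Zhao}.
Their rates involve the logarithm of the dimension.
We start the update at the state itself and compare the telescoped expression with a R\'enyi divergence, so that no dimension appears.
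The example for the converse borrows the idea of layers that look alike for a bounded number of rounds from lower bounds in distributed computing~\cite{KMW}.

\section{Setup}

All systems are finite dimensional, logarithms are natural, and $\pi_A$ is the completely mixed state.
An operator on $B$ is identified with its tensor product with $\id_A$ when it multiplies an operator on $AB$.

\subsection{R\'enyi divergences}

For a state $\rho$, an operator $\tau>0$, and $\alpha>1$, the sandwiched divergence~\cite{MDSFT,WWY} is
\begin{align}
D_\alpha(\rho,\tau):=\tfrac1{\alpha-1}\log Q_\alpha(\rho,\tau)\,,\qquad
Q_\alpha(\rho,\tau):=\tr\Big[\big(\rho^{1/2}\tau^{\frac{1-\alpha}{\alpha}}\rho^{1/2}\big)^\alpha\Big]\,.
\end{align}
It obeys the data processing inequality~\cite{Beigi,FL}.
Write $d_\alpha(p,q)$ for its value on the distributions $(p,1-p)$ and $(q,1-q)$.
For an integer $m\geq2$ and $1/m\leq p\leq 1$, set
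\begin{align}
b_\alpha(p,m):=\frac1m\,e^{d_\alpha(p,1/m)}=\left(p^\alpha+\frac{(1-p)^\alpha}{(m-1)^{\alpha-1}}\right)^{\frac1{\alpha-1}}.
\end{align}
The divergence $d_\alpha(p,1/m)$ is nonnegative and nondecreasing in $\alpha$, with limit $\log mp$.
Hence $b_\alpha$ is nondecreasing in $\alpha$, and
\begin{align}
\label{eq:brange}
\max\big\{\tfrac1m,\,p^{\frac{\alpha}{\alpha-1}}\big\}\leq b_\alpha(p,m)\leq p\,.
\end{align}

We use standard facts about operator concavity and majorization, as well as the Golden--Thompson inequality $\tr e^{H+K}\leq\tr [e^He^K]$ for Hermitian $H,K$~\cite{Bhatia}.
Two further results are needed.
Araki's inequality~\cite{Araki} gives, for $U,V\geq 0$ and $r\geq1$,
\begin{align}
\label{eq:araki}
\tr\big[(V^{1/2}UV^{1/2})^{2r}\big]\leq \tr\big[(V^{r/2}U^rV^{r/2})^2\big]\,.
\end{align}
The Furuta inequality for the chaotic order~\cite{FFK} gives, for $U,V>0$ and $r>0$,
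\begin{align}
\label{eq:furuta}
\log V\leq\log U\quad\Longrightarrow\quad V^r\leq\big(V^{r/2}UV^{r/2}\big)^{\frac r{1+r}}\,.
\end{align}

Fix a state $\rho$, and for $\tau>0$ let $T(\tau):=\rho^{1/2}\tau^{-1}\rho^{1/2}$.
This operator is positive definite on the support of $\rho$.
Logarithms and exponentials of operators supported there are always taken on that subspace.

\begin{lemma}
\label{lem}
The map $\tau\mapsto\log T(\tau)$ is operator convex, and for every $s>0$,
\begin{align}
\label{eq:lem}
Q_{1+s}(\rho,\tau)\leq\tr\exp\big(\log\rho+s\log T(\tau)\big)\,.
\end{align}
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the support of $\rho$, and let $\hat\tau=(\Pi\tau^{-1}\Pi)^{-1}$ on that subspace.
This is a Schur complement, $\bra u\hat\tau\ket u=\min\{\bra w\tau\ket w:\Pi\ket w=\ket u\}$, so it is concave in $\tau$.
Then $T(\tau)^{-1}=\rho^{-1/2}\hat\tau\rho^{-1/2}$ is concave too.
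The first claim follows because the logarithm is operator monotone and operator concave.

Put $\theta=s/(1+s)$.
The operator Jensen inequality gives $\Pi\tau^{-\theta}\Pi\leq\hat\tau^{-\theta}$.
Replacing $\tau$ by $\hat\tau$ therefore does not decrease the left side of \eqref{eq:lem}, and it leaves the right side unchanged.
So we may assume $\rho>0$.
Define
\[
W_1=(\rho^{1/2}\tau^{-\theta}\rho^{1/2})^{1+s}\,,\qquad W_2=\exp\big(\log\rho+s\log T(\tau)\big)\,.
\]
If $W_2\leq\id$, then $\log\rho^{1/s}\leq\log T(\tau)^{-1}$.
By \eqref{eq:furuta} with $r=s$, this implies $\rho\leq(\rho^{1/2}T(\tau)^{-1}\rho^{1/2})^\theta=\tau^\theta$, which is to say $W_1\leq\id$.
Both operators are multiplied by $c^{-s}$ under $\tau\mapsto c\tau$, so their operator norms always satisfy $\|W_1\|\leq\|W_2\|$.

Now use the method of Ando and Hiai~\cite{AH}.
Replacing $\rho$ and $\tau$ by their $\ell$th antisymmetric tensor powers replaces $W_1$ and $W_2$ by theirs.
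Thus, for each $\ell$, the product of the $\ell$ largest eigenvalues of $W_1$ is at most that of $W_2$.
This weak log-majorization implies $\tr W_1\leq\tr W_2$.
\end{proof}

\subsection{Guessing and recovery strategies}

An ensemble is described by the state $\rho_{XB}=\sum_xp_x\ketbra x\otimes\varphi_x$, and a POVM $\{\Lambda_x\}$ guesses $X$ with probability $P=\sum_xp_x\tr[\Lambda_x\varphi_x]$.
For a general state $\rho_{AB}$, a channel $\cE$ from $B$ to $A'\simeq A$ recovers the maximally entangled state $\Phi_{AA'}$ with squared fidelity $R=\tr[\Phi_{AA'}\cE(\rho_{AB})]$.
The optimal values are $P_\opt(X|B)_\rho$ and $R_\opt(A|B)_\rho$, and we assume $|X|,|A|\geq2$.
The main result of Renes~\cite[Proposition 1]{Renes}, applied to the optimal strategies, says that for every state $\sigma_B$ and every $\alpha>1$,
\begin{align}
\label{eq:fano}
D_\alpha(\rho_{XB},\pi_X\otimes\sigma_B)\geq d_\alpha\big(P_\opt,\tfrac1{|X|}\big)\,,\qquad
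D_\alpha(\rho_{AB},\pi_A\otimes\sigma_B)\geq d_\alpha\big(R_\opt,\tfrac1{|A|^2}\big)\,.
\end{align}

To treat the two tasks together, call $M_{AB}$ a \emph{strategy} if $M\geq0$ and $\tr_AM=\id_B$.
By the Choi correspondence, the strategies are exactly the operators $M=|A|\,\cE^\dagger(\Phi_{AA'})$, and then $R=\tr[M\rho]/|A|$.
For $A=X$, the block-diagonal strategies $M=\sum_x\ketbra x\otimes\Lambda_x$ are exactly the POVMs, and then $P=\tr[M\rho]$.
In constructing strategies we may assume $\rho_B>0$, since a strategy defined on the support of $\rho_B$ can be extended by $\pi_A\otimes\id$ on the kernel.

Take a \emph{weight} $\omega$, meaning a state with the same support as $\rho=\rho_{AB}$.
The associated square-root strategy~\cite{Belavkin,BM} is
\begin{align}
\label{eq:weighted}
M=S^{-1}\rho^{1/2}\omega\rho^{1/2}S^{-1}\,,\qquad S=\big(\tr_A[\rho^{1/2}\omega\rho^{1/2}]\big)^{1/2}\,.
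\end{align}
Here $S>0$, because $\rho^{1/2}\omega\rho^{1/2}$ dominates a positive multiple of $\rho$.
With $T=T(\id_A\otimes S)$, cyclicity of the trace gives
\begin{align}
\label{eq:moments}
\tr S=\tr[\omega T]\,,\qquad \tr[M\rho]=\tr[\omega T^2]\,.
\end{align}
A flat weight yields the pretty good strategy, and $\omega=\rho$ yields the quadratically weighted one.

\section{Bounds}

Fix $\alpha\geq2$, and put $s=\alpha-1$ and $k=\lceil s/2\rceil$.
We construct a strategy $M^{(\alpha)}$ and a state $\sigma^{(\alpha)}_B$ such that
\begin{align}
\label{eq:goal}
Q_\alpha(\rho,\id_A\otimes\sigma^{(\alpha)})\leq\big(\tr[M^{(\alpha)}\rho]\big)^{s}\,.
\end{align}

Suppose first that $\alpha\geq3$.
Choose the step sizes $\eta_1=s-2(k-1)$ and $\eta_2=\dots=\eta_k=2$, which lie in $(0,2]$ and sum to $s$.
Start from the weight $\omega_1=\rho$.
For $j=1,\dots,k$, let $M_j$, $S_j$, and $T_j$ be the operators associated with $\omega_j$ in \eqref{eq:weighted} and \eqref{eq:moments}, and set
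\begin{align}
\label{eq:update}
\omega_{j+1}=\frac1{Z_j}\exp\big(\log\omega_j+\eta_j\log T_j\big)\,,
\end{align}
where $Z_j$ normalizes the trace.
This is again a weight.
(The iterations of \cite{JRF,RW} correspond instead to $\omega_{j+1}\propto T_j\omega_jT_j$.)
Write $v_j=\tr[M_j\rho]$, $g_j=\tr S_j$, and $\sigma_j=S_j/g_j$.
Let $M^{(\alpha)}$ be an $M_j$ with the largest $v_j$, and let $\sigma^{(\alpha)}=\sum_j(\eta_j/s)\sigma_j$.

By \eqref{eq:moments}, $g_j$ and $v_j$ are the first two moments of $T_j$ in the state $\omega_j$.
Jensen's inequality and the Golden--Thompson inequality then give
\begin{align}
\label{eq:step}
g_j\leq v_j^{1/2}\,,\qquad Z_j\leq\tr[\omega_jT_j^{\eta_j}]\leq v_j^{\eta_j/2}\,.
\end{align}
The first of these is the estimate behind Tyson's bounds~\cite{Tyson09,Tyson10}.
Summing the logarithms of \eqref{eq:update} and using $\tr\omega_{k+1}=1$ shows that $\tr\exp(\log\rho+\sum_j\eta_j\log T_j)=\prod_jZ_j$.
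Since $T(\id_A\otimes\sigma_j)=g_jT_j$, we obtain
\begin{align}
Q_\alpha(\rho,\id_A\otimes\sigma^{(\alpha)})
&\leq\tr\exp\Big(\log\rho+s\log T(\id_A\otimes\sigma^{(\alpha)})\Big)\nonumber\\
&\leq\tr\exp\Big(\log\rho+\sum_{j=1}^k\eta_j\log T(\id_A\otimes\sigma_j)\Big)
=\prod_{j=1}^kg_j^{\eta_j}Z_j\leq\prod_{j=1}^kv_j^{\eta_j}\,.
\label{eq:chain}
\end{align}
The first inequality is \eqref{eq:lem}.
The second uses the convexity in Lemma~\ref{lem} and the monotonicity of $H\mapsto\tr e^H$, and the third is \eqref{eq:step}.
The last product is at most $(\max_jv_j)^s$, which proves \eqref{eq:goal}.

For $2\leq\alpha<3$ we use the power-weighted strategy studied in \cite{LZJ}, and include the argument for completeness.
Let $\tau=(\tr_A\rho^s)^{1/s}$ and $g=\tr\tau$.
Set $M^{(\alpha)}=\tau^{-s/2}\rho^s\tau^{-s/2}$, $\sigma^{(\alpha)}=\tau/g$, and $v=\tr[M^{(\alpha)}\rho]$.
Write $\rho=\sum_ir_i\ketbra{e_i}$ and $\id_A\otimes\tau=\sum_lt_l\ketbra{f_l}$.
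Apply \eqref{eq:araki} with $r=\alpha/2$, followed by $(r_ir_j)^{\alpha/2}\leq\frac12(r_ir_j^s+r_i^sr_j)$, to get
\begin{align}
Q_\alpha(\rho,\id_A\otimes\tau)\leq\sum_{i,j}(r_ir_j)^{\alpha/2}\,\big|\bra{e_i}\tau^{-s/2}\ket{e_j}\big|^2\leq v\,.
\end{align}
Let the random variable $\xi$ equal $r_i/t_l$ with probability $r_i|\langle e_i|f_l\rangle|^2$.
Then $\mathbb E\,\xi^{s-1}=\tr[\rho^s\tau^{1-s}]=g$, while the Cauchy--Schwarz inequality gives $\mathbb E\,\xi^{s/2}=\tr[\rho^{1/2}\cdot\rho^{s/2}\tau^{-s/2}\rho^{1/2}]\leq v^{1/2}$.
As $0\leq s-1\leq s/2$, Jensen's inequality yields $g^s\leq v^{s-1}$.
Hence $Q_\alpha(\rho,\id_A\otimes\sigma^{(\alpha)})=g^sQ_\alpha(\rho,\id_A\otimes\tau)\leq v^s$, which is \eqref{eq:goal}.

When $\rho$ is classical-quantum, the weights and strategies above are block diagonal, so $M^{(\alpha)}$ is a measurement.
Denote its guessing probability by $P_\alpha(X|B)_\rho$.
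For a general state, denote the squared fidelity of the recovery map $M^{(\alpha)}$ by $R_\alpha(A|B)_\rho$.
Since $D_\alpha(\rho,\pi_A\otimes\sigma)=\log|A|+D_\alpha(\rho,\id_A\otimes\sigma)$, the inequalities \eqref{eq:goal} and \eqref{eq:fano} together prove the following.

\begin{prop}
\label{prop:main}
Let $2\leq\alpha<\infty$.
Every finite-dimensional classical-quantum state $\rho_{XB}$ and every finite-dimensional state $\rho_{AB}$ satisfy, respectively,
\begin{align}
\log\big(|X|\,P_\alpha(X|B)_\rho\big)&\geq D_\alpha\big(\rho_{XB},\pi_X\otimes\sigma^{(\alpha)}_B\big)\geq d_\alpha\big(P_\opt(X|B)_\rho,\tfrac1{|X|}\big)\,,\\
\log\big(|A|^2R_\alpha(A|B)_\rho\big)&\geq D_\alpha\big(\rho_{AB},\pi_A\otimes\sigma^{(\alpha)}_B\big)\geq d_\alpha\big(R_\opt(A|B)_\rho,\tfrac1{|A|^2}\big)\,.
\end{align}
In particular,
\begin{align}
\label{eq:main}
P_\alpha^{\,\alpha-1}\geq P_\opt^{\,\alpha}+\frac{(1-P_\opt)^\alpha}{(|X|-1)^{\alpha-1}}\,,\qquad
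R_\alpha^{\,\alpha-1}\geq R_\opt^{\,\alpha}+\frac{(1-R_\opt)^\alpha}{(|A|^2-1)^{\alpha-1}}\,.
\end{align}
\end{prop}

\subsection{Nearly optimal measurement and entanglement recovery}

At $\alpha=2$ the strategy is the pretty good one, and \eqref{eq:main} reproduces the two bounds of \cite[Section 3.1]{Renes}.
At $\alpha=2k+1$ it gives $P_{2k+1}\geq P_\opt^{1+1/(2k)}$.
Bernoulli's inequality and the estimate $p-p^{1+t}\leq tp\log(1/p)\leq t/e$ turn this into
\begin{align}
\label{eq:error}
1-P_{2k+1}\leq\Big(1+\frac1{2k}\Big)(1-P_\opt)\,,\qquad P_\opt-P_{2k+1}\leq\frac1{2ek}\,,
\end{align}
and the same holds for $R$.
The factor of two in the Barnum--Knill error bound thus becomes $1+\varepsilon$ after $\lceil1/(2\varepsilon)\rceil$ steps, whatever the dimension, the number of states, and the optimal error.

Two steps suffice to pass \eqref{eq:lzj}.
Indeed, $1+\sqrt p>2p^{1/4}$ for $0<p<1$, so whenever $P_\opt<1$,
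\begin{align}
P_5\geq P_\opt^{5/4}>\frac{2P_\opt^{3/2}}{1+\sqrt{P_\opt}}\,.
\end{align}
From three steps on, the error factor in \eqref{eq:error} is also below the factor $5/4$ which \eqref{eq:lzj} gives for small errors.

The measurement is simple when the $\varphi_x$ commute, so that $B$ is a random variable $Y$.
Then $T_j$ is the function $P_{XY}(x,y)/S_j(y)$, and $M_j$ guesses $x$ with probability proportional to $P_{XY}(x,y)^{2+\eta_1+\dots+\eta_{j-1}}$.
The guessing probability is nondecreasing in this power, so $P_\alpha$ is attained by sampling from the power $\alpha-1$ of the posterior.
Take $Y$ trivial and the ``L distribution'' of \cite{Renes}, with weight $p=m^{-(\alpha-1)/\alpha}$ on one letter and $q=(1-p)/(m-1)$ on each of the others.
As $m\to\infty$,
\[
P_\alpha=\frac{p^\alpha+(m-1)q^\alpha}{p^{\alpha-1}+(m-1)q^{\alpha-1}}\sim\frac2m=2P_\opt^{\frac\alpha{\alpha-1}}\,.
\]
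The exponent $\alpha/(\alpha-1)$ is therefore exact for this measurement at every order.

For $\alpha\geq 3$ the target of the recovery need not be maximally entangled.
Consider $\ket\psi_{AA'}=\sqrt{|A|}\,\zeta_A^{1/2}\ket\Phi$ for a state $\zeta_A>0$.
A channel $\cE$ with strategy $M$ achieves $R^\psi=\tr[\psi\,\cE(\rho)]=\tr[MKK^\dagger]$, where $K=\zeta_A^{1/2}\rho^{1/2}$.
Replace $\rho^{1/2}\omega\rho^{1/2}$ by $K\omega K^\dagger$ in \eqref{eq:weighted}, and take $T=K^\dagger S^{-1}K=T(\zeta_A^{-1}\otimes S)$.
Then $\tr S=\tr[\omega T]$ and $R^\psi=\tr[\omega T^2]$, so \eqref{eq:step} and \eqref{eq:chain} hold with $\zeta_A^{-1}$ in place of $\id_A$ and with $v_j$ the value of $R^\psi$ at step $j$.
The best of these values, $R_\alpha^\psi$, obeys $(R^\psi_\alpha)^{\alpha-1}\geq Q_\alpha(\rho,\zeta_A^{-1}\otimes\sigma^{(\alpha)})$.
For any channel, the test $\cE^\dagger(\psi)=\zeta_A^{1/2}M\zeta_A^{1/2}$ has expectation $R^\psi$ on $\rho$ and expectation one on $\zeta_A^{-1}\otimes\sigma^{(\alpha)}$.
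Data processing thus bounds the same $Q_\alpha$ from below by $(R^\psi_\opt)^\alpha$, and
\begin{align}
R^\psi_\alpha\geq\big(R^\psi_\opt\big)^{\frac\alpha{\alpha-1}}\,.
\end{align}
When $\rho$ results from sending half of $\psi$ through a noisy channel, $R^\psi$ is the entanglement fidelity for an arbitrary input state, restricted to its support.
The exponents for this task in \cite{BK} and \cite{LZJ} are $2$ and $3/2$.

\subsection{Optimality at fixed depth}
\label{sec:depth}

We now show that no other formula with the same nesting has a better exponent.
Given $\rho_{AB}$, let $\cA_0$ be the unital $*$-algebra generated by $\rho_{AB}$.
Let $\cA_{r+1}$ be the $*$-algebra generated by $\cA_r$ and the operators $\id_A\otimes\tr_AW$ with $W\in\cA_r$.
A strategy has \emph{depth} at most $k$ if it lies in $\cA_k$.

These algebras are closed under functional calculus.
The definition therefore covers every formula built from $\rho_{AB}$ by sums, products, adjoints, and functions of Hermitian operators, with any number of partial traces over $A$ nested at most $k$ deep.
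The coefficients and functions may depend on $\rho_{AB}$ in any way.
All the power-weighted strategies $(\tr_A\rho^q)^{-1/2}\rho^q(\tr_A\rho^q)^{-1/2}$ have depth at most one, and the $k$th iterate of \cite{JRF,RW} from the uniform guess has depth at most $k$.
In our construction $\omega_j\in\cA_{j-1}$ and $M_j\in\cA_j$ by induction, so $M^{(2k+1)}$ has depth at most $k$.
Formulas that single out letters by their labels, such as sequential measurements, are not covered.

Fix integers $k\geq1$, $N\geq\max\{k,4\}$, and $m\geq n\geq N^{2k+1}$.
We construct an ensemble on $m$ letters such that
\begin{align}
\label{eq:hard}
P_\opt\geq\frac{N+1}n\,,\qquad\text{while}\qquad P\leq\frac{2k+18}n\quad\text{at depth at most }k\,.
\end{align}
It consists of $n$ pure states $\psi_x$ of probability $1/n$ each, and $m-n$ letters of probability zero.

Let $B$ have the basis $\ket0,\dots,\ket{k+N}$, and write $E_j=\ketbra j$ and $G_j=\sum_{l\geq j}E_l$.
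Define the integers
\[
\mu_{k+1}=1\,,\qquad \mu_j=N^{2(k-j)+1}\quad(1\leq j\leq k)\,,\qquad\mu_0=n-(k+N)\mu_1\,.
\]
Since $\mu_0\geq N^{2k+1}-2N^{2k}\geq N^{2k+1}/2$, we have
\begin{align}
\label{eq:ratio}
\mu_{j+1}/\mu_j\leq2/N^2\quad\text{and}\quad\mu_j\geq N^3/2>|B|\qquad(0\leq j<k)\,.
\end{align}
For $0\leq j\leq k$ put $F_j=\mu_jE_j+\mu_{j+1}G_{j+1}$, so that $\tr F_0=n$.
The states come in levels $0,\dots,k$.
For $j<k$, the operator
\[
F_j-F_{j+1}=\mu_jE_j+(\mu_{j+1}-\mu_{j+2})G_{j+2}
\]
is positive and has integer trace $n_j\geq\mu_j$.
Level $j$ consists of the $n_j$ unit vectors
\begin{align}
\label{eq:vectors}
\frac1{\sqrt{n_j}}\,(F_j-F_{j+1})^{1/2}\sum_{l=0}^{k+N}e^{2\pi i\,lt/n_j}\ket l\,,\qquad t=0,\dots,n_j-1\,.
\end{align}
Their projectors sum to $F_j-F_{j+1}$, because $n_j>|B|$.
Level $k$ consists of $N$ copies of $\ket k$ and one copy each of $\ket{k+1},\dots,\ket{k+N}$, and these projectors sum to $F_k$.
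The projectors of the levels $j,\dots,k$ therefore sum to $F_j$, and there are $n$ states in all.
Measuring in the basis identifies $N+1$ letters of level $k$ with certainty, which proves the first part of \eqref{eq:hard}.

For the second part, the point is that each partial trace separates only one more level from the rest.
Let $\Psi_j$ be the sum of $\ketbra x\otimes\psi_x$ over level $j$, and let $\Psi_{\geq r}=\sum_{j\geq r}\Psi_j$.
For $0\leq r\leq k$, let $\cC_r$ be the commutative unital algebra spanned by $E_0,\dots,E_{r-1},G_r$.
Let $\cB_r$ be the linear span of $\id_X\otimes\cC_r$ and the operators
\[
c\,\Psi\,c'\,,\qquad c,c'\in\cC_r\,,\quad\Psi\in\{\Psi_0,\dots,\Psi_{r-1},\Psi_{\geq r}\}\,.
\]
For $c\in\cC_r$, the number $\bra{\psi_x}c\ket{\psi_x}$ is constant on each level $j<r$, since $c$ is diagonal and the amplitudes in \eqref{eq:vectors} depend on $t$ only through phases.
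It is also constant on the union of the levels $j\geq r$, since those vectors lie in the range of $G_r$.
So for $\Psi,\Psi'$ in the list above, $\Psi c\Psi'$ is a multiple of $\Psi$ if $\Psi=\Psi'$, and is zero otherwise.
It follows that $\cB_r$ is a $*$-algebra.

We have $\rho_{XB}=\Psi_{\geq0}/n\in\cB_0$ and, for $r<k$, $\cB_r\subseteq\cB_{r+1}$.
The partial traces of $\Psi_0,\dots,\Psi_{r-1},\Psi_{\geq r}$ are linear combinations of $F_0,\dots,F_r$, all of which lie in $\cC_{r+1}$.
Hence $\tr_X\cB_r\subseteq\cC_{r+1}$ for $r<k$, and induction gives $\cA_k\subseteq\cB_k$.

Now let $M=\sum_x\ketbra x\otimes\Lambda_x$ be a strategy in $\cB_k$.
Then $\Psi_kM\Psi_k=\gamma\Psi_k$ for a number $\gamma$, so $\bra{\psi_x}\Lambda_x\ket{\psi_x}=\gamma$ for all $2N$ letters of level $k$.
Summing over the $N$ copies of $\ket k$ shows that $N\gamma\leq1$.
Level $k$ therefore contributes at most $2/n$ to the guessing probability.

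A vector of level $j<k$ has the form $a\ket j+\ket u$, with $|a|\leq1$ and $\ket u$ in the range of $G_1$.
By \eqref{eq:ratio}, $\langle u|u\rangle\leq(k+N)\mu_{j+1}/\mu_j\leq4/N$.
All these states thus satisfy
\[
\psi_x\leq2E_j+2\ketbra u\leq \Gamma:=2\sum_{l<k}E_l+\frac8NG_1\,.
\]
Together they contribute at most $\frac1n\sum_x\tr[\Lambda_x\Gamma]=\frac1n\tr \Gamma\leq(2k+16)/n$.
This completes the proof of \eqref{eq:hard}.

To compare with Proposition~\ref{prop:main}, take any $m\geq2$ and $p\in[1/m,1]$, and set
\[
b=b_{2k+1}(p,m)\,,\qquad n=\lfloor1/b\rfloor\,,\qquad N=\lfloor pn\rfloor\,.
\]
By \eqref{eq:brange}, we have $1\leq n\leq m$, $1/n\leq2b$, and $N^{2k+1}\leq b^{2k}n^{2k+1}\leq n$.
Also $p<(N+1)/n$.
If $N\geq\max\{k,4\}$, then \eqref{eq:hard} gives $P_\opt\geq p$, and $P\leq(4k+36)b\leq40kb$ at depth at most $k$.
Otherwise $p<\max\{k,4\}/n\leq8kb$, and the L distribution with largest weight $p$ has both properties trivially.

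Finally, suppose $m=d^2$, and let $\{\Phi_x\}$ be the projectors onto a Bell basis of two $d$-dimensional systems $A$ and $C$.
The map $\iota:\sum_x\ketbra x\otimes W_x\mapsto\sum_x\Phi_x\otimes W_x$ is an injective unital $*$-homomorphism, and
\[
\id_A\otimes\tr_A\iota(W)=\tfrac1d\,\iota(\id_X\otimes\tr_XW)\,.
\]
It therefore carries the algebras $\cA_r$ of $\rho_{XB}$ onto those of the state $\iota(\rho_{XB})$, in which $CB$ is the second system.
Moreover, $d\,\iota(M)$ is a recovery strategy exactly when $M$ is a measurement, and its squared fidelity equals the guessing probability of $M$.
We have proved the following.

\begin{prop}
\label{prop:depth}
Let $k\geq1$ and $m\geq2$ be integers, and let $1/m\leq p\leq1$.
There is a classical-quantum state with $|X|=m$ and $P_\opt\geq p$ on which every measurement of depth at most $k$ has
\begin{align}
P\leq40k\;b_{2k+1}(p,m)\,.
\end{align}
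If $m$ is a square, there is likewise a bipartite state with $|A|^2=m$ and $R_\opt\geq p$ on which every recovery strategy of depth at most $k$ has $R\leq40k\;b_{2k+1}(p,m)$.
\end{prop}

Since $b_{2k+1}(p,m)$ increases with $p$, Proposition~\ref{prop:main} guarantees this value at depth $k$ whenever $P_\opt\geq p$.
The best guarantee at depth $k$ is thus determined to within the factor $40k$, uniformly in $p$ and $m$.
Letting $m\to\infty$ and then $p\to0$ shows that no bound $P\geq c\,P_\opt^{\beta}$ with $c>0$ and $\beta<1+1/(2k)$ can be achieved at depth $k$ for all ensembles, and similarly for recovery.
In particular, going below the exponent $3/2$ of \eqref{eq:lzj} by a formula of this kind requires nested partial traces.

\section{Discussion and open problems}

Every order $\alpha\geq2$ of the sandwiched divergence now comes with an explicit measurement and recovery map, and the Fano-type inequality of that order bounds their distance from optimality.
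The odd orders have a further meaning: order $2k+1$ describes, up to a factor depending only on $k$, what can be guaranteed with $k$ nested partial traces.

Proposition~\ref{prop:depth} says nothing when $P_\opt$ is close to one, and there our bounds need not be tight.
At depth one, for example, \eqref{eq:error} gives the error factor $3/2$, whereas \eqref{eq:lzj} gives $5/4$ for small errors.
We do not know the best error factor at depth $k$, or how quickly it approaches one.

The proof of \eqref{eq:chain} controls a geometric mean of the values $v_j$.
Proposition~\ref{prop:main} therefore also holds for the strategy which uses $M_j$ with probability $\eta_j/s$, and this requires no comparison of the iterates.
We have not shown that it holds for the last iterate $M_k$ alone, apart from the case of commuting ensembles.
Nor have we considered the cost of implementing these strategies as quantum circuits, which the depth defined here does not measure.

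\begin{thebibliography}{99}

\bibitem{BK} H.~Barnum and E.~Knill, ``Reversing quantum dynamics with near-optimal quantum and classical fidelity,'' J.\ Math.\ Phys.\ \textbf{43}, 2097 (2002).

\bibitem{Belavkin} V.~P.~Belavkin, ``Optimal multiple quantum statistical hypothesis testing,'' Stochastics \textbf{1}, 315 (1975).

\bibitem{HW} P.~Hausladen and W.~K.~Wootters, ``A `pretty good' measurement for distinguishing quantum states,'' J.\ Mod.\ Opt.\ \textbf{41}, 2385 (1994).

\bibitem{Tyson09} J.~Tyson, ``Two-sided estimates of minimum-error distinguishability of mixed quantum states via generalized Holevo-Curlander bounds,'' J.\ Math.\ Phys.\ \textbf{50}, 032106 (2009).

\bibitem{Tyson10} J.~Tyson, ``Two-sided bounds on minimum-error quantum measurement, on the reversibility of quantum dynamics, and on maximum overlap using directional iterates,'' J.\ Math.\ Phys.\ \textbf{51}, 092204 (2010).

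\bibitem{Renes} J.~M.~Renes, ``Better bounds on optimal measurement and entanglement recovery, with applications to uncertainty and monogamy relations,'' arXiv:1707.01114 (2017).

\bibitem{SV} I.~Sason and S.~Verd\'u, ``Arimoto-R\'enyi conditional entropy and Bayesian $M$-ary hypothesis testing,'' arXiv:1701.01974 (2017).

\bibitem{LZJ} B.~Li, G.~Zheng, and L.~Jiang, ``Advancing the theory of pretty good quantum operations,'' arXiv:2611.31207 (2026).

\bibitem{JRF} M.~Je\v zek, J.~\v Reh\'a\v cek, and J.~Fiur\'a\v sek, ``Finding optimal strategies for minimum-error quantum-state discrimination,'' Phys.\ Rev.\ A \textbf{65}, 060301 (2002).

\bibitem{RW} M.~Reimpell and R.~F.~Werner, ``Iterative optimization of quantum error correcting codes,'' Phys.\ Rev.\ Lett.\ \textbf{94}, 080501 (2005).

\bibitem{Ru} S.~Ru, B.~Li, W.~Gao, and L.~Jiang, ``Generalized Reimpell-Werner iteration,'' arXiv:2609.40203 (2026).

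\bibitem{BM} V.~P.~Belavkin and V.~Maslov, ``Design of optimal dynamic analyzer: mathematical aspects of wave pattern recognition,'' arXiv:quant-ph/0412031.

\bibitem{Cover} T.~M.~Cover, ``An algorithm for maximizing expected log investment return,'' IEEE Trans.\ Inf.\ Theory \textbf{30}, 369 (1984).

\bibitem{LCL} C.-M.~Lin, H.-C.~Cheng, and Y.-H.~Li, ``Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis,'' arXiv:2110.00747 (2021).

\bibitem{Zhao} R.~Zhao, ``The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones,'' arXiv:2207.13198 (2022).

\bibitem{KMW} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer, ``Local computation: lower and upper bounds,'' J.\ ACM \textbf{63}, 17 (2016).

\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, ``On quantum R\'enyi entropies: a new generalization and some properties,'' J.\ Math.\ Phys.\ \textbf{54}, 122203 (2013).

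\bibitem{WWY} M.~M.~Wilde, A.~Winter, and D.~Yang, ``Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy,'' Commun.\ Math.\ Phys.\ \textbf{331}, 593 (2014).

\bibitem{Beigi} S.~Beigi, ``Sandwiched R\'enyi divergence satisfies data processing inequality,'' J.\ Math.\ Phys.\ \textbf{54}, 122202 (2013).

\bibitem{FL} R.~L.~Frank and E.~H.~Lieb, ``Monotonicity of a relative R\'enyi entropy,'' J.\ Math.\ Phys.\ \textbf{54}, 122201 (2013).

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis} (Springer, 1997).

\bibitem{Araki} H.~Araki, ``On an inequality of Lieb and Thirring,'' Lett.\ Math.\ Phys.\ \textbf{19}, 167 (1990).

\bibitem{FFK} M.~Fujii, T.~Furuta, and E.~Kamei, ``Furuta's inequality and its application to Ando's theorem,'' Linear Algebra Appl.\ \textbf{179}, 161 (1993).

\bibitem{AH} T.~Ando and F.~Hiai, ``Log majorization and complementary Golden-Thompson type inequalities,'' Linear Algebra Appl.\ \textbf{197--198}, 113 (1994).

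\end{thebibliography}

\end{document}
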